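# A short proof that reservoir-sampler networks are universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based models of the brain need recurrent circuits that can produce complex distributions. Chen, Jiang, Rao and Shea-Brown showed that a noisy firing-rate network with a linear readout can match, to any accuracy, the score of a density with exponential tails and polynomially growing score. Their proof combines the universal approximation theorem with incomplete Gamma function estimates, a matrix inverse and a perturbation argument. We give a proof that uses none of these. One orthogonality argument fits the score directly in the norm of the loss, and a few cancelling pairs of neurons provide the required rank and noise. The proof covers every continuous non-polynomial transfer function. For Lipschitz transfer functions, including ReLU and tanh, it also removes the assumption that the drift is switched off outside a bounded region.

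## 1 Introduction

The neural sampling hypothesis treats fluctuating activity as a stream of samples from a distribution that the brain represents [8]. Circuit models have been built for Boltzmann distributions [2], for Gaussians [6], and for targets specified by two moments [5]. Chen et al. [4] asked which architecture can handle a general target. They proved that a *reservoir-sampler network*, a recurrent population read out by separate output neurons, is sufficient.

Their proof is the only one we know. It delegates the approximation to the theorem of Leshno et al. [9], which approximates every continuous vector field uniformly on compact sets. The sampling problem asks for less, namely the approximation of one gradient field in mean square. Can this be done directly, in less space?

We show that it can. Our contributions are the following.

1. We replace the universal approximation theorem and the tail computations by one short lemma, proved in full. The methods of Cybenko and of Leshno et al. that it draws on are credited in Appendix C. (Section 3.1, Lemma 2)
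2. We write down weights for which the rank and the diffusion matrix can be read off, with no inversion or perturbation. (Section 3.2)
3. We obtain the theorem of [4] under its original hypotheses, with a drift that is exactly a gradient. For Lipschitz transfer functions, the bound holds for the stationary density of the untruncated network. (Section 3.3, Theorem 1)

In circuit terms, one group of neurons shapes an energy landscape, while a second, small group passes noise to the output and leaves the landscape unchanged.

## 2 Background

### 2.1 Langevin dynamics and stationary densities

For $\alpha>0$ and $V\in C^1(\mathbb R^m)$, consider

$$dx=\alpha\nabla V(x)\,dt+\sqrt{2\alpha}\,dB_t. \tag{1}$$

A density $q\propto e^V$ has score $\nabla\log q=\nabla V$, and its Fokker–Planck flux $\alpha(q\nabla V-\nabla q)$ is zero. We use the following standard fact [1]. If $\nabla V$ is Lipschitz and $e^V$ is integrable, then $e^V/\int e^V$ is the density of the unique stationary distribution of (1).

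### 2.2 Reservoir-sampler networks

Fix a decay constant $\alpha>0$ and a transfer function $\phi$, applied coordinatewise. The firing rates $r\in\mathbb R^n$ obey

$$dr=\alpha\big(-r+\phi(W_{\rm rec}r+b)\big)\,dt+\sigma\,dB_t,\qquad W_{\rm rec}=\widetilde W W_{\rm out}.$$

The parameters $\theta$ are $\widetilde W,\sigma\in\mathbb R^{n\times m}$, $W_{\rm out}\in\mathbb R^{m\times n}$ and the input $b\in\mathbb R^n$. The output $x=W_{\rm out}r$ satisfies

$$dx=F(x)\,dt+W_{\rm out}\sigma\,dB_t,\qquad F(x)=\alpha\big(-x+W_{\rm out}\,\phi(\widetilde Wx+b)\big), \tag{2}$$

with diffusion matrix $\Sigma=\frac12(W_{\rm out}\sigma)(W_{\rm out}\sigma)^T$.

Chen et al. set the drift to zero outside a ball $\Omega$, chosen together with the weights. They take the stationary score of the output to be

$$s_\theta=\mathbf 1_\Omega\,\Sigma^{-1}F \tag{3}$$

(see [4], Section 3.3.2 and Appendix C). We adopt the same definition. We also allow $\Omega=\mathbb R^m$, which means that there is no truncation.

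## 3 Methods

### 3.1 Is uniform approximation necessary?

The target is a positive, continuously differentiable density $p$ on $\mathbb R^m$. As in [4], we assume that for some $M_1,M_2,a,k,L>0$,

$$p(x)<M_1e^{-a\|x\|},\qquad \|\nabla\log p(x)\|^2<M_2\|x\|^k\qquad\text{whenever }\|x\|>L. \tag{4}$$

Suppose that $\Sigma=\alpha I_m$. The neurons must then cancel the leak $-x$ and supply the score, so they must approximate $\nabla U$, where

$$U(x)=\log p(x)+\tfrac12\|x\|^2.$$

We make each neuron's output weight parallel to its input weight $w$. Its contribution is then a multiple of the gradient field $w\,\phi(w\cdot x+\beta)$.

The loss is a squared Hilbert space norm. It therefore suffices to show that a field $h$ orthogonal to every such neuron is orthogonal to $\nabla U$. Lemma 2 does this by showing that $ph$ is divergence-free.

### 3.2 Cancelling pairs supply the rank and the noise

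For each coordinate vector $e_j$, add two neurons with input weight $e_j$ and output weights $e_j$ and $-e_j$. Their contributions to the drift cancel. The $m$ neurons with the plus sign put an identity block in both $\widetilde W$ and $W_{\rm out}$, which forces $W_{\rm rec}$ to have rank $m$. Feeding independent noise of equal strength to these $m$ neurons alone makes the output noise isotropic.

### 3.3 The universality theorem

**Theorem 1.** *Let $\phi$ be continuous and not a polynomial, let $p$ be a positive $C^1$ density satisfying (4), and let $\varepsilon>0$.*

*(a) There is a ball $\Omega$ such that, for all sufficiently large $n$, some network (2) with $n$ reservoir neurons has $\operatorname{rank}W_{\rm rec}=m$, has output dynamics of the Langevin form (1), and satisfies*

$$\mathbb E_{x\sim p}\,\|\nabla\log p(x)-s_\theta(x)\|^2<\varepsilon. \tag{5}$$

*(b) If $\phi$ is also Lipschitz, the same holds with $\Omega=\mathbb R^m$. The output then has a unique stationary distribution, whose density $q$ is positive and satisfies $\nabla\log q=s_\theta$ everywhere.*

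The proof is in Appendix A. Part (a) is the theorem of [4], with the Langevin form as an additional conclusion. That form is what justifies calling (3) a score. On $\Omega$, the field $s_\theta$ is the score of the zero-flux density proportional to $e^V\mathbf 1_\Omega$, and outside $\Omega$ it is zero by convention.

Part (b) needs no such convention. It covers ReLU and tanh, the transfer functions named in the experiments of [4].

## 4 Discussion

The simplification comes from working in the norm in which the theorem is stated. Once the problem is one of orthogonality, we can average over biases and differentiate in the weights under an integral sign. We never need to show that finite networks can imitate these operations.

The cancelling pairs also apply to trained networks, whether or not their weights are tied. The basic training algorithm of [4] ends by computing $\sigma=W_{\rm out}^T(W_{\rm out}W_{\rm out}^T)^{-1}$, and its authors list the need for a matrix inverse as a limitation. Adding $2m$ neurons yields the same output dynamics without that inverse.

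Like the original proof, ours gives no bound on $n$ and no guarantee that learning finds the weights. Also, the truncation cannot be removed for every continuous non-polynomial $\phi$, so part (b) needs some extra hypothesis (Appendix B).

## 5 Conclusion

The universality of reservoir-sampler networks follows from one orthogonality argument and one explicit choice of weights. For the usual transfer functions, the resulting circuit is an exact Langevin sampler whose stationary score is as close as desired to the target score.

## Appendix A. Proof of Theorem 1

We first prove one lemma. The theorem then takes three steps: fitting the drift, choosing the weights, and identifying the stationary density.

By (4) and continuity, $\nabla U$ has polynomial growth. Integrating along rays shows that $U$ does too. In particular, $\nabla U$ and $\nabla\log p$ are square-integrable with respect to $p$.

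**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and not a polynomial, and let $\Omega$ be a ball or $\mathbb R^m$. If $\psi$ or $\Omega$ is bounded, then $\nabla U$ lies in the closed linear span of the fields*

$$x\mapsto w\,\psi(w\cdot x+\beta),\qquad w\in\mathbb R^m,\ \beta\in\mathbb R,$$

*in $H=L^2(\Omega,p\,dx;\mathbb R^m)$.*

*Proof.* Let $h\in H$ be orthogonal to all these fields. Put $g=ph$ on $\Omega$ and $g=0$ elsewhere. We must show that $\int g\cdot\nabla U\,dx=0$. By Cauchy–Schwarz and (4),

$$\int\|g(x)\|\,e^{a\|x\|/4}\,dx\le\|h\|_H\Big(\int p(x)\,e^{a\|x\|/2}\,dx\Big)^{1/2}<\infty. \tag{6}$$

Fix $w\in\mathbb R^m$ and an integer $j\ge0$. Since $\psi$ is not a polynomial, its $j$-th distributional derivative is nonzero. So some $\eta\in C_c^\infty(\mathbb R)$ has $\int\psi\,\eta^{(j)}\ne0$. The smooth function $f(s)=\int\psi(s+\beta)\eta(\beta)\,d\beta$ then has $f^{(j)}(0)\neq0$. Integrating the orthogonality relation for $(tw,\beta)$ against $\eta(\beta)$ gives

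$$\int (w\cdot g(x))\,f(t\,w\cdot x)\,dx=0\qquad(t\ne0).$$

Because $\psi$ or $\Omega$ is bounded, each $f^{(l)}(t\,w\cdot x)$ is bounded for $x\in\Omega$ and $|t|\le1$. By (6), the left side is therefore smooth for $|t|<1$ and can be differentiated under the integral. Taking $j$ derivatives at $t=0$ gives

$$\int(w\cdot g(x))\,(w\cdot x)^j\,dx=0. \tag{7}$$

Now let $G(w)=\int(w\cdot g(x))\,e^{iw\cdot x}\,dx$. By (6), $G$ is real analytic on $\mathbb R^m$, and for $\|w\|<a/4$ the exponential series can be integrated term by term. Every term vanishes by (7), so $G\equiv0$. Writing $u\in C_c^\infty(\mathbb R^m)$ as $u(x)=\int\hat u(w)e^{iw\cdot x}dw$, we obtain

$$\int g\cdot\nabla u\,dx=i\int\hat u(w)\,G(w)\,dw=0.$$

Apply this to $u_R(x)=\chi(x/R)\,(\rho_{1/R}*U)(x)$, where $\chi\in C_c^\infty$ equals $1$ near $0$ and $\rho_{1/R}$ is a standard mollifier of radius $1/R$. As $R\to\infty$, the gradients $\nabla u_R$ converge pointwise to $\nabla U$. For $R\ge1$ they are bounded by one fixed polynomial, since $U$ and $\nabla U$ have polynomial growth. Dominated convergence and (6) give $\int g\cdot\nabla U\,dx=0$. ∎

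*Proof of Theorem 1.*

**Step 1: fitting the drift.** We find $\Omega$ and a finite sum $N(x)=\sum_i c_iw_i\,\phi(w_i\cdot x+b_i)$ such that

$$\int_\Omega\|\nabla U-N\|^2\,p\,dx+\int_{\mathbb R^m\setminus\Omega}\|\nabla\log p\|^2\,p\,dx<\varepsilon. \tag{8}$$

For (a), the second integrand is integrable, so its integral is below $\varepsilon/2$ for a large ball $\Omega$. Lemma 2 with $\psi=\phi$ makes the first integral less than $\varepsilon/2$.

For (b), choose $\tau$ such that $\psi=\phi(\cdot+\tau)-\phi$ is not constant. Such a $\tau$ exists, since otherwise $\phi-\phi(0)$ would be continuous and additive, hence linear. As $\phi$ is Lipschitz, $\psi$ is bounded, and so it is not a polynomial. Apply Lemma 2 with $\Omega=\mathbb R^m$ and write each $\psi$-term as two $\phi$-terms. This gives (8) with $N$ bounded and Lipschitz.

**Step 2: choosing the weights.** Put the $m$ terms $e_j\phi(e_j\cdot x)$ at the start of the sum. Append their $m$ negatives and any number of zero terms. This leaves $N$ unchanged, and the number $n$ of terms can be any sufficiently large integer.

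Let $\widetilde W$ have rows $w_i^T$, let $W_{\rm out}$ have columns $c_iw_i$, and let $b=(b_i)$. These matrices and our choice of $\sigma$ have the block forms

$$\widetilde W=\begin{pmatrix}I_m\\ *\end{pmatrix},\qquad W_{\rm out}=\begin{pmatrix}I_m&*\end{pmatrix},\qquad \sigma=\sqrt{2\alpha}\begin{pmatrix}I_m\\0\end{pmatrix}.$$

The product $W_{\rm rec}=\widetilde WW_{\rm out}$ factors through $\mathbb R^m$ and has $I_m$ as its upper left block, so its rank is $m$. Moreover $W_{\rm out}\sigma=\sqrt{2\alpha}\,I_m$, $\Sigma=\alpha I_m$ and $F=\alpha(N-x)$. Hence $s_\theta=\mathbf 1_\Omega(N-x)$, and (8) is exactly (5).

**Step 3: identifying the stationary density.** Let $\Phi$ be an antiderivative of $\phi$, and set

$$V(x)=-\tfrac12\|x\|^2+\sum_ic_i\,\Phi(w_i\cdot x+b_i).$$

Then $\nabla V=N-x$, so (2) is the Langevin equation (1). This proves (a).

In case (b), $\nabla V$ is Lipschitz. Since $N$ is bounded, $V(x)\le-\frac12\|x\|^2+C(1+\|x\|)$ for some $C$, so $e^V$ is integrable. By Section 2.1, the unique stationary distribution has density $q=e^V/\int e^V$, and $\nabla\log q=s_\theta$. ∎

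## Appendix B. A transfer function that requires truncation

This example is not used in the proof. Take $m=1$, $\phi(t)=e^{t^2}$ and $p(x)\propto e^{-\sqrt{1+x^2}}$, which satisfies (4). With $\Omega=\mathbb R$, every $s_\theta$ is an affine function plus a finite linear combination of functions $e^{ux^2+vx}$, with distinct pairs $(u,v)$ and $u>0$.

If some coefficient in this combination is nonzero, the nonzero term with the lexicographically largest $(u,v)$ dominates as $x\to+\infty$, and the loss is infinite. Otherwise $s_\theta$ is affine. The target score $-x/\sqrt{1+x^2}$ has positive $L^2(p)$ distance from the two-dimensional space of affine functions. So (5) fails for small $\varepsilon$.

## Appendix C. Related works

Chen et al. [4] bound the tail of the loss using spherical coordinates and two lemmas on the incomplete Gamma function. They apply the theorem of [9] on a ball, and obtain $\sigma$ by inverting $W_{\rm out}W_{\rm out}^T$, perturbing $W_{\rm out}$ if necessary. Their tail computation could be replaced by integrability alone, as in Step 1. The approximation would still rest on [9], however, and for $m\ge2$ the fitted field need not be a gradient. Nartallo-Kaluarachchi et al. [11] embed more general stochastic dynamics in low-rank networks, also by appeal to universal approximation.

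Leshno et al. [9] smooth the transfer function and differentiate at zero weight, and we borrow that device to reach (7). Their proof also uses a reduction to one variable through ridge functions, uniform approximation of convolutions by Riemann sums, the Weierstrass theorem and a Baire category argument. In Lemma 2, Fubini's theorem replaces the Riemann sums, and the Fourier transform treats all directions at once. No category argument is needed because $\eta$ may depend on $j$.

Cybenko [3] and Hornik [7] prove density by showing that an annihilating measure has zero Fourier transform, and Lemma 2 follows that plan. Passing from moments to the Fourier transform under an exponential tail bound is the classical argument for the completeness of the Hermite polynomials. General density theorems that include derivatives are given by Pinkus [13] on compact sets and by Neufeld and Schmocker [12] in weighted Sobolev spaces. The latter use Korevaar's extension of Wiener's Tauberian theorem. Lemma 2 could be deduced from results of this kind, and its purpose is to make them unnecessary here.

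Tying input and output weights to obtain a gradient field is familiar from Vincent [15] and Saremi [14]. Taking differences of an unbounded transfer function to obtain a bounded one is also standard (see [10]). What we add is the short direct combination of these ideas for the score-matching loss, the cancelling pairs of Step 2, and the untruncated statement in Theorem 1(b).
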